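# Optimal Error Bounds for Beliefs of Loopy Belief Propagation Under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with loops, the beliefs computed by belief propagation differ in general from the marginal probabilities. Taga and Mase bounded the difference by a row sum of Dobrushin's interdependence matrix. If all row sums are at most $c<1$ and the girth is $g$, the usual comparison with the computation tree gives a bound of order $c^{g/2}$. In this paper, we determine the order of the worst-case error. It is at most $c^{g-1}$, and this order is attained for fixed $g$ as $c\to0$. For fixed $c<1$, it is of exact order $\theta^g$, where $\theta=c/(1+\sqrt{1-c^2})$. The upper bounds hold for arbitrary degrees, arbitrary finite state spaces and potentials of any order, provided that two factors share at most one site. The lower bounds are attained on a single loop.

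## 1 Introduction

Pearl's belief propagation (BP) algorithm [11] computes the marginal probabilities of a network without loops. The same updates can be run on any network, under the name loopy BP (LBP). Their outputs, the beliefs, are then only approximations.

Weiss [15] described LBP by means of the computation tree, and Tatikonda and Jordan [14] connected its convergence with the uniqueness of the Gibbs measure on that tree. Taga and Mase [12] proved that the error of a convergent belief at a site $i$ is at most $\min\{1,c_i\}$, where $c_i$ is the $i$-th row sum of Dobrushin's interdependence matrix. They treated pair potentials and suggested an extension to higher orders. Tatikonda [13] used the same matrix to obtain a bound involving the girth $g$; see also [10, Sect. 3.1]. The network and its computation tree agree up to radius about $g/2$, so this type of comparison yields the order $c^{g/2}$ when all row sums are at most $c<1$.

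Weitz [16] represented the marginals of a binary pairwise model on the tree of self-avoiding walks. Together with Dobrushin's comparison theorem, this gives the bound $c^g$ for such models. Ihler [8] used the same tree for general state spaces, measuring the potentials by their dynamic range, which can be large even when $c$ is small. Mooij and Kappen [10] gave algorithms that enclose marginals and beliefs in common boxes. Other guarantees concern the hard-core model at large degree (Efthymiou *et al.* [3]) or assume the decay of loop corrections (Midha *et al.* [9]). Dong and Jain [2] studied the optimal dependence on the girth for the Bethe approximation of the permanent.

To our knowledge, the worst-case error under Dobrushin's condition has not been determined, even for binary variables.

In this paper, we give a nonincreasing sequence of error bounds that starts from the bound of Taga and Mase and reaches $c_ic^{g-2}$ or less. We then show that for every $c<1$ the worst-case error lies between two positive constant multiples of

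$$\theta^g,\qquad \theta=\frac{c}{1+\sqrt{1-c^2}},$$

with constants depending on $c$ alone. For $c=1/2$, the earlier rates are $\sqrt c\approx0.71$ in general and $0.5$ for binary pair potentials, while $\theta\approx0.27$.

Section 2 fixes the notation for LBP, and Sect. 3 collects the tools from Gibbs measure theory. The error bounds are proved in Sect. 4. In Sect. 5, solvable examples show that they are optimal. Section 6 contains a conclusion and remarks.

## 2 LBP Algorithm on Factor Graphs and Computation Trees

Let $V$ be a finite set of sites with finite state spaces $E_i$. Let $\mathcal A$ be a family of subsets of $V$ of size at least two, called *factors*. We consider

$$p(x)=\frac1Z\prod_{i\in V}\phi_i(x_i)\prod_{a\in\mathcal A}\phi_a(x_a),$$

where all the functions $\phi$ are positive. Subscripts on probability measures denote marginals. We write $a\setminus i$ for $a\setminus\{i\}$.

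Let $G$ be the graph on $V$ in which $i\sim j$ if $i\ne j$ and some factor contains both. Write $\partial i$ for the set of neighbors of $i$, and $\bar\partial i=\partial i\cup\{i\}$. The *factor graph* is the bipartite incidence graph of sites and factors. The *girth* is the least number of sites on one of its cycles.

Throughout, the girth is at least an integer $g\ge3$. In particular, two factors share at most one site. For pair potentials this is no restriction, and the girth is that of $G$. We will use the following fact.

**(G)** If a factor $a$ contains $v$, every walk in $G-v$ between $a\setminus v$ and $\partial v\setminus a$ has at least $g-2$ steps.

Indeed, two more steps through $v$ give a closed walk in the factor graph that uses the edge $(v,a)$ exactly once. Such a walk contains a cycle.

A *fixed point* of LBP is a family of positive messages satisfying

$$m_{av}(x_v)\propto\sum_{x_{a\setminus v}}\phi_a(x_a)\prod_{j\in a\setminus v}\psi_{ja}(x_j),\qquad \psi_{ja}=\phi_j\prod_{a'\ni j,\ a'\ne a}m_{a'j}.\tag{1}$$

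The algorithm iterates (1), and any limit of the normalized messages is a fixed point. We fix an arbitrary fixed point. The *belief* at $v$ is the probability $b_v\propto\phi_v\prod_{a\ni v}m_{av}$. For $v\in a$, we also define the conditional probabilities

$$b_{v|a}(x_v\mid x_{a\setminus v})\propto\phi_a(x_a)\psi_{va}(x_v),\qquad b_{a|v}(x_{a\setminus v}\mid x_v)\propto\phi_a(x_a)\prod_{j\in a\setminus v}\psi_{ja}(x_j).$$

The single-site conditional probabilities of $b_{a|v}$ are the $b_{j|a}$, $j\in a\setminus v$. By convention, $b_{v|\{v\}}=b_v$.

By (1), the probability

$$b_v^*(x_{\bar\partial v})=b_v(x_v)\prod_{a\ni v}b_{a|v}(x_{a\setminus v}\mid x_v)\tag{2}$$

is proportional to $\phi_v\prod_{a\ni v}\big(\phi_a\prod_{j\in a\setminus v}\psi_{ja}\big)$. Hence, under $b_v^*$, the law of $x_v$ given $x_{\partial v}$ is the same as under $p$, and the law of $x_v$ given $x_{a\setminus v}$ is $b_{v|a}$.

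The nodes of the *computation tree* $T_i$ are the walks $\tau=(v_0,\dots,v_n)$ in $G$ with $v_0=i$ whose consecutive steps lie in different factors. We call $n$ the depth, put $\bar\tau=v_n$, and let $a(\tau)$ be the factor containing the last step. The root is $o=(i)$, with $a(o)=\{i\}$. For each $j\in\partial\bar\tau$, the node $\tau$ has one neighbor $\tau^j$ ending at $j$:

- its child $(v_0,\dots,v_n,j)$, if $j\notin a(\tau)$;
- its parent, if $j=v_{n-1}$;
- its sibling $(v_0,\dots,v_{n-1},j)$, otherwise.

The last case does not occur for pair potentials.

## 3 Gibbs Measures and Dobrushin's Interdependence Matrix

In this section, we recall a comparison theorem and a coupling.

Put $\|\nu-\nu'\|=\max_A|\nu(A)-\nu'(A)|$. Let $\gamma_i(\cdot\mid x)$ be the law of $x_i$ under $p$ given all other sites. *Dobrushin's interdependence matrix* is

$$C_{ij}=\max\{\|\gamma_i(\cdot\mid x)-\gamma_i(\cdot\mid y)\|:\ x=y\text{ off }j\}.$$

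It vanishes unless $i\sim j$. Put $c_i=\sum_jC_{ij}$, and let $c>0$ be a number with $c_i\le c$ for all $i$. Changing one site at a time gives

$$\|\gamma_i(\cdot\mid x)-\gamma_i(\cdot\mid y)\|\le\sum_jC_{ij}1\{x_j\ne y_j\}\le c.\tag{3}$$

*Dobrushin's condition* is $c<1$. In that case we put $\theta=c/(1+\sqrt{1-c^2})$, so that

$$\theta+\theta^{-1}=2/c,\qquad c/2\le\theta<c.$$

Let $\delta_u(f)$ be the largest change of a function $f$ when only $x_u$ is changed. Dobrushin's comparison theorem [5, Theorem 8.20] states the following. Suppose that $\nu,\nu'$ are positive probabilities on a finite product space, that the interdependence matrix $C'$ of $\nu$ has row sums less than one, and that the single-site conditional laws of $\nu$ and $\nu'$ at each site $z$ are always within distance $r_z$. Then

$$|\nu(f)-\nu'(f)|\le\sum_{u,z}\delta_u(f)\sum_{n\ge0}(C'^{\,n})_{uz}\,r_z .$$

We apply it to conditional laws of $p$. The *weight* of a walk is the product of the entries of $C$ along it. For $u\in\Lambda\subset V$ and $w\notin\Lambda$, let $D^\Lambda_{uw}$ be the total weight of the walks from $u$ to $w$ that stay in $\Lambda$ until their last step. Let $c<1$, let $f$ depend only on $x_\Lambda$, and let $\xi,\xi'$ be configurations on $V\setminus\Lambda$ that differ only at $w$. Taking $r_z=C_{zw}$, we get

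$$|p(f\mid\xi)-p(f\mid\xi')|\le\sum_{u\in\Lambda}\delta_u(f)D^\Lambda_{uw},\qquad\sum_{w\notin\Lambda}D^\Lambda_{uw}\le c.\tag{4}$$

The second inequality holds because $D^\Lambda_{u\,\cdot}$ is the exit distribution of the killed Markov chain with transition matrix $C$, which must survive its first step in order to exit.

The following standard coupling needs no condition on $c$. Let $\nu,\nu'$ be probabilities on $\prod_{j\in A}E_j$ whose supports are product sets. Then they have a coupling $(X,Y)$ such that

$$\mathbb P(X_j\ne Y_j)=\mathbb E\,\|\nu_j(\cdot\mid X_{A\setminus j})-\nu'_j(\cdot\mid Y_{A\setminus j})\|,\qquad j\in A.\tag{5}$$

To see this, consider the chain that chooses $j$ uniformly and resamples $(X_j,Y_j)$ from an optimal coupling of the two conditional laws. Take any stationary law of this chain. Each component is an irreducible Gibbs sampler on its support, so the marginals are $\nu$ and $\nu'$. The stationarity of $\mathbb P(X_j\ne Y_j)$ is (5).

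## 4 Comparison of Marginal Probabilities with Beliefs

We first construct a coupling around one site that can be repeated along the computation tree. Fixing the neighbors one after another is an idea familiar from Goldberg *et al.* [6] and Weitz [16].

Let $v$ be a site, and let $a_0$ be either $\{v\}$ or a factor containing $v$. A *comparison at* $(v,a_0)$ consists of a set $S$ with $a_0\setminus v\subset S\subset V\setminus v$, and jointly distributed random configurations $\xi$ on $S$ and $\zeta$ on $a_0\setminus v$. Its *discrepancy* is

$$e=\mathbb E\,\|p_v(\cdot\mid\xi)-b_{v|a_0}(\cdot\mid\zeta)\|.$$

The comparison at $(i,\{i\})$ with $S=\emptyset$ has discrepancy $\|p_i-b_i\|$.

**Proposition 1.** *Every comparison $(\xi,\zeta)$ at $(v,a_0)$ extends to random configurations $X$ on $S\cup\bar\partial v$ and $Y$ on $\bar\partial v$ with the following properties.*

*(i) Given $\xi$, the configuration $X$ has law $p(\cdot\mid\xi)$.*

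*(ii) $\mathbb P(X_v\ne Y_v)=e\le\sum_{j\in\partial v}C_{vj}\mathbb P(X_j\ne Y_j)$.*

*(iii) Let $a\ne a_0$ be a factor containing $v$, and let $j\in a\setminus v$, $j\notin S$. There is a set $S_j\subset S\cup\bar\partial v$ such that $(X_{S_j},Y_{a\setminus j})$ is a comparison at $(j,a)$ with discrepancy $\mathbb P(X_j\ne Y_j)$.*

*Proof.* Given $(\xi,\zeta)$, draw $(X_v,Y_v)$ from an optimal coupling of $p_v(\cdot\mid\xi)$ and $b_{v|a_0}(\cdot\mid\zeta)$. This gives the equality in (ii).

Let $a_1,\dots,a_k$ be the factors containing $v$ other than $a_0$. The sets $a_l\setminus v$ are disjoint. For $l=1,\dots,k$, given everything drawn so far, draw $(X_{a_l\setminus v},Y_{a_l\setminus v})$ from the coupling (5) of

$$p_{a_l\setminus v}(\cdot\mid X_{S\cup\{v\}\cup a_1\cup\dots\cup a_{l-1}})\quad\text{and}\quad b_{a_l|v}(\cdot\mid Y_v).$$

Under the first law, sites in $S$ keep their values. Then (iii) follows from (5), with $S_j=(S\cup a_1\cup\dots\cup a_l)\setminus j$ when $a=a_l$.

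Given $(\xi,\zeta)$, the chain rule shows that $X$ has law $p(\cdot\mid\xi)$, which proves (i). By (2), $Y$ has conditional law $b_v^*(\cdot\mid\zeta)$. Under both laws, the conditional law of site $v$ given the other sites is $\gamma_v$. Therefore

$$p_v(\cdot\mid\xi)-b_{v|a_0}(\cdot\mid\zeta)=\mathbb E[\gamma_v(\cdot\mid X)-\gamma_v(\cdot\mid Y)\mid\xi,\zeta],$$

and (3) gives the inequality in (ii). □

We next reduce the error to a mixing coefficient of $p$ alone. A *pinning* is a conditional law $\mu=p(\cdot\mid x_S)$. Sites outside $S$ are *free*, and distances for $\mu$ are measured in $G-S$. Pinning more sites cannot decrease distances. For $d\ge1$, put

$$\beta(d)=\max\ \mathbb E_\mu\|\mu_j(\cdot\mid X_B)-\mu_j\|,$$

where the maximum is over all pinnings $\mu$, free sites $j$, and sets $B$ of free sites at distance at least $d$ from $j$.

The expectation is the distance between the law of $(X_j,X_B)$ and the product of its marginals. Let $h_s$ be the indicator of the event $\mu_j(s\mid X_B)>\mu_j(s)$. Then

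$$\mathbb E_\mu\|\mu_j(\cdot\mid X_B)-\mu_j\|=\mathbb E_\mu\|\mu_B(\cdot\mid X_j)-\mu_B\|=\sum_{s\in E_j}\operatorname{Cov}_\mu(1\{X_j=s\},h_s).\tag{6}$$

Both $\mu_j(\cdot\mid X_B)$ and $\mu_j$ are mixtures of the laws $\gamma_j(\cdot\mid x)$, so (3) gives $\beta(d)\le c$.

**Proposition 2.** *If $c<1$, then $\|p_i-b_i\|\le\dfrac{c}{1-c}\,\beta(g-2)$.*

*Proof.* We attach to every node $\tau$ of $T_i$ a comparison at $(\bar\tau,a(\tau))$ in which $S=a(\tau)\setminus\bar\tau$ and $\xi$ has law $p_S$. Let $e(\tau)$ be its discrepancy. At the root, $S$ is empty.

Suppose that $\tau$ has received its comparison. Put $v=\bar\tau$, and let $(X,Y)$ be the extension from Proposition 1. By (i), $X$ has law $p_{\bar\partial v}$. To a child $\tau^j$ with $a=a(\tau^j)$ we attach $(X_{a\setminus j},Y_{a\setminus j})$. Since $j\notin S$, property (iii) and the triangle inequality give

$$\mathbb P(X_j\ne Y_j)\le e(\tau^j)+\mathbb E\,\|p_j(\cdot\mid X_{S_j})-p_j(\cdot\mid X_{a\setminus j})\|.$$

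In the last term, condition on $X_{a\setminus j}$. This pins $v$, and by (G) the set $S_j\setminus a\subset\partial v\setminus a$ is then at distance at least $g-2$ from $j$. Hence

$$\mathbb P(X_j\ne Y_j)\le e(\tau^j)+\beta(g-2).\tag{7}$$

Inequality (7) also holds for $j\in a(\tau)\setminus v$, because $(X_j,Y_j)$ is then inherited from the extension at the parent of $\tau$. If $\tau^j$ is the parent, use the equality in (ii) there. If $\tau^j$ is a sibling, use (7) there.

Put $e^*=\sup_\tau e(\tau)\le1$. By (ii) and (7), $e^*\le c\,(e^*+\beta(g-2))$. Since $\|p_i-b_i\|=e(o)\le e^*$, the claim follows. □

The rate $\theta$ enters through the next proposition. Its proof combines two known devices. One is the passage from Dobrushin's contraction to a spectral bound, as in Wu [17]. The other is the use of Chebyshev polynomials, as in Carne [1] and Gosset and Huang [7].

**Proposition 3.** *Let $c<1$, let $\mu$ be a pinning, and let $A,B$ be sets of free sites at distance at least $d\ge1$. For functions $f$ of $X_A$ and $h$ of $X_B$,*

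$$|\operatorname{Cov}_\mu(f,h)|\le2\theta^d\sqrt{\operatorname{Var}_\mu f\ \operatorname{Var}_\mu h}.$$

*Proof.* We may assume that $f$ and $h$ have mean zero. For $0\le n<d$, let the layer $L_n$ consist of the free sites at distance $n$ from $A$. Let $L_d\supset B$ consist of the remaining free sites. The free sites of a factor lie in at most two consecutive layers. Thus, given the layers of one parity, the other layers are independent, and the law of each depends only on the adjacent layers.

Let $U_0$ and $U_1$ be the unions of the even and the odd layers. Let $\mathcal H_k\subset L^2(\mu)$ be the space of mean-zero functions of $X_{U_k}$. On the external Hilbert sum $\mathcal H_0\oplus\mathcal H_1$, the operator

$$M(k_0,k_1)=\big(\mathbb E[k_1\mid X_{U_0}],\ \mathbb E[k_0\mid X_{U_1}]\big)$$

is self-adjoint. By (4), it contracts the norm $\sum_u\delta_u(k_0)+\sum_u\delta_u(k_1)$ by the factor $c$. Its spectrum therefore lies in $[-c,c]$.

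Regard $f$ as an element of $\mathcal H_0$ and $h$ as an element of $\mathcal H_{d\bmod2}$. Put $f_n=M^nf\in\mathcal H_{n\bmod2}$. By induction, $f_n$ depends only on $L_0,\dots,L_n$ for $n\le d$. For $n<d$, the independence of the layers gives

$$f_{n+1}=\mathbb E[f_n\mid X_{U_{(n+1)\bmod2}},X_{L_d}].$$

Hence $\mathbb E[f_nh]=\mathbb E[fh]$ for all $n\le d$.

Let $Q_d$ be the Chebyshev polynomial defined by $Q_d(\cos t)=\cos dt$. Its monomials have degree at most $d$ and the same parity as $d$. Consequently

$$Q_d(1/c)\,\mathbb E[fh]=\langle Q_d(M/c)f,h\rangle.$$

The operator $Q_d(M/c)$ has norm at most one, and $Q_d(1/c)=(\theta^d+\theta^{-d})/2\ge\theta^{-d}/2$. □

Inserting Proposition 3 directly into (6) costs a factor that grows with the number of states. The next two propositions remove this factor. The first shows that observing a site at distance two from $j$ multiplies the probabilities at $j$ by a bounded amount, apart from a small mass. Put

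$$\kappa=(1-c)^{-4},\qquad\lambda_{jw}=\sum_{n\ge g-2}(C^n)_{jw}.$$

**Proposition 4.** *Let $c<1$, let $\mu$ be a pinning, and let $j,u,w$ be free sites with $j\sim u\sim w$ and $w\notin\bar\partial j$. For every $y\in E_w$,*

$$\sum_{s\in E_j}\big(\mu_j(s\mid X_w=y)-\kappa^2\mu_j(s)\big)_+\le\kappa\lambda_{jw}.$$

*Proof.* Let $a$ be the factor containing $u$ and $w$. Put $R=a\setminus u$ and $R'=\partial u\setminus a$, so that $w\in R$ and $j\in R'$. Let $\Psi(x_u,x_R,x_{R'})$ be the product of all potentials involving $u$, and put $Z(x_R,x_{R'})=\sum_t\Psi(t,x_R,x_{R'})$.

Fix a configuration $z$. The function $\Psi$ is a function of $(x_u,x_R)$ times a function of $(x_u,x_{R'})$, so

$$\Psi(t,x_R,x_{R'})\Psi(t,z_R,z_{R'})=\Psi(t,x_R,z_{R'})\Psi(t,z_R,x_{R'}).$$

Write $\Psi=Z\gamma_u$, take square roots and sum over $t$. For any configurations $x',x''$, inequality (3) gives

$$1\ge\sum_t\sqrt{\gamma_u(t\mid x')\gamma_u(t\mid x'')}\ge\sum_t\min\{\gamma_u(t\mid x'),\gamma_u(t\mid x'')\}\ge1-c.$$

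It follows that

$$(1-c)^2\le\frac{Z(x_R,x_{R'})\,Z(z_R,z_{R'})}{Z(x_R,z_{R'})\,Z(z_R,x_{R'})}\le(1-c)^{-2}.\tag{8}$$

Define a probability $\hat p$ by splitting $u$ into two sites $u',u''$ and replacing $\Psi$ by

$$\Psi(x_{u'},x_R,z_{R'})\,\Psi(x_{u''},z_R,x_{R'}).$$

The ratio of the marginals of $p$ and $\hat p$ on $V\setminus u$ is a constant times the ratio in (8). Thus conditional probabilities involving only sites of $V\setminus u$ differ under $p$ and $\hat p$ by a factor of at most $\kappa$.

The neighborhoods of $u'$ and $u''$ are the disjoint sets $R$ and $R'$. Each single-site conditional law of $\hat p$ is one of $p$, with $x_u$ renamed or with some arguments fixed at $z$. Hence the interdependence coefficients of $\hat p$ are at most the corresponding entries of $C$, and their row sums are at most $c$. Also, identifying $u'$ and $u''$ maps the walks from $j$ to $w$ in the split network injectively to walks in $G$.

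In any such walk, consider the segment that ends at the first visit to $R$ and starts at the last preceding visit to $R'$. It avoids $u'$ and $u''$, so it has at least $g-2$ steps by (G).

Let $\hat\mu$ be $\hat p$ with the same pinned values as $\mu$. By (4) applied to $\hat p$,

$$\|\hat\mu_j(\cdot\mid X_w=y)-\hat\mu_j(\cdot\mid X_w=y')\|\le\lambda_{jw}\qquad(y,y'\in E_w).$$

Moreover,

$$\mu_j(s\mid X_w=y)-\kappa^2\mu_j(s\mid X_w=y')\le\kappa\big(\hat\mu_j(s\mid X_w=y)-\hat\mu_j(s\mid X_w=y')\big).$$

Sum the positive parts over $s$, average over $y'$ with law $\mu_w$, and use convexity. □

**Proposition 5.** *Suppose that $c<1$ and*

$$8c^{g-4}\le(1-c)^5.\tag{9}$$

*Then $\beta(d)\le K\theta^{d-2}$ for all $d\ge1$, where $K=6c(1-c)^{-5}$.*

*Proof.* For $d\le2$ the claim follows from $\beta(d)\le c$. By induction, it is enough to prove that for $d\ge3$,

$$\beta(d)\le\tfrac12K\theta^{d-2}+\tfrac12\theta^2\beta(d-2).\tag{10}$$

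Take $\mu,j,B$ attaining $\beta(d)$, and let $h_s$ be as in (6). All expectations below are under $\mu$. Let $w_1,\dots,w_N$ be the free sites at distance exactly two from $j$. They separate $j$ from $B$ and are at distance at least $d-2$ from $B$. Let $\mathcal F_n$ be generated by $X_{w_1},\dots,X_{w_n}$, and consider the martingales

$$F^s_n=\mu_j(s\mid\mathcal F_n),\qquad H^s_n=\mathbb E[h_s\mid\mathcal F_n].$$

Write $\Delta$ for their increments. Since $X_j$ and $X_B$ are independent given $\mathcal F_N$, equation (6) becomes

$$\beta(d)=\sum_s\operatorname{Cov}(F_N^s,H_N^s)=\sum_{s,n}\mathbb E[\Delta F^s_n\,\Delta H^s_n].$$

Split $\Delta F_n^s=\alpha_n^s+\eta_n^s$, where $\eta_n^s=(F_n^s-\kappa^2F_{n-1}^s)_+$. Then

$$|\alpha_n^s|\le|\Delta F_n^s|,\qquad|\alpha_n^s|\le\kappa^2F_{n-1}^s.\tag{11}$$

*The terms with $\eta$.* Under the pinning $\mu(\cdot\mid\mathcal F_{n-1})$, the sites $j$ and $w_n$ still have a free common neighbor. Proposition 4 therefore gives $\sum_s\eta_n^s\le\kappa\lambda_{jw_n}$ pointwise. For every $s$,

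$$|\Delta H_n^s|\le\|\mu_B(\cdot\mid\mathcal F_n)-\mu_B(\cdot\mid\mathcal F_{n-1})\|,$$

and by (6) the right side has expectation at most $\beta(d-2)$. We have $\sum_w\lambda_{jw}\le c^{g-2}/(1-c)$. Using (9) and $c\le2\theta$, we obtain

$$\sum_{s,n}\mathbb E|\eta_n^s\Delta H_n^s|\le\frac{c^{g-2}}{(1-c)^5}\beta(d-2)\le\tfrac12\theta^2\beta(d-2).\tag{12}$$

*The terms with $\alpha$.* We use the proof of the conditioned form of Fefferman's martingale inequality; see Garsia [4]. Fix $s$, omit it from the notation, and put $\rho=\theta^{d-2}$.

Under the pinning $\mu(\cdot\mid\mathcal F_{m-1})$, we have $\operatorname{Var}H_N=\operatorname{Cov}(H_N,h)$ and $\operatorname{Var}h\le1/4$. Proposition 3 with $A=\{w_m,\dots,w_N\}$ then gives

$$\mathbb E\Big[\sum_{n\ge m}(\Delta H_n)^2\Bigm|\mathcal F_{m-1}\Big]=\operatorname{Var}(H_N\mid\mathcal F_{m-1})\le\rho^2.$$

Put $\sigma_n=\big(\sum_{m\le n}\mathbb E[\alpha_m^2\mid\mathcal F_{m-1}]\big)^{1/2}$, which is $\mathcal F_{n-1}$-measurable, and $\sigma_0=0$. With the convention $0/0=0$,

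$$\mathbb E\sum_n\frac{\alpha_n^2}{\sigma_n}=\mathbb E\sum_n\frac{\sigma_n^2-\sigma_{n-1}^2}{\sigma_n}\le2\,\mathbb E\sigma_N,$$

$$\mathbb E\sum_n\sigma_n(\Delta H_n)^2=\mathbb E\sum_m(\sigma_m-\sigma_{m-1})\sum_{n\ge m}(\Delta H_n)^2\le\rho^2\,\mathbb E\sigma_N.$$

By the Cauchy–Schwarz inequality,

$$\sum_n\mathbb E|\alpha_n^s\Delta H_n^s|\le\sqrt2\,\rho\,\mathbb E\sigma_N^s.\tag{13}$$

It remains to sum over $s$. Since $j\not\sim w_n$, inequality (4) gives, pointwise,

$$\sum_n\sum_s|\Delta F_n^s|\le2\sum_n\sum_{k\ge2}(C^k)_{jw_n}\le L,\qquad L=\frac{2c^2}{1-c}.$$

In particular, $\sum_s\max_nF_n^s\le1+L\le2/(1-c)$, where the maximum is over $0\le n\le N$. By (11),

$$(\sigma_N^s)^2\le\kappa^2\big(\max_nF_n^s\big)\sum_n\mathbb E\big[|\Delta F_n^s|\bigm|\mathcal F_{n-1}\big].$$

Applying the Cauchy–Schwarz inequality to the sum over $s$ and the expectation together yields

$$\sum_s\mathbb E\sigma_N^s\le\kappa\sqrt{(1+L)L}\le2c(1-c)^{-5}.$$

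The sum of (13) over $s$ is thus at most $2\sqrt2\,c(1-c)^{-5}\rho\le K\rho/2$. Together with (12), this proves (10). □

We can now state the two error bounds. The first does not require Dobrushin's condition.

Call a node of $T_i$ *open* if it is an induced path of $G$, that is, its sites are distinct and only consecutive ones are adjacent. There are finitely many open nodes. Put $\varepsilon^{(0)}\equiv1$ and

$$\varepsilon^{(k+1)}(\tau)=\begin{cases}\min\Big\{1,\ \sum_{j\in\partial\bar\tau}C_{\bar\tau j}\,\varepsilon^{(k)}(\tau^j)\Big\}&\text{if $\tau$ is open},\\[4pt]1&\text{otherwise}.\end{cases}$$

The sequence is nonincreasing in $k$, and $\varepsilon^{(1)}(o)=\min\{1,c_i\}$ is the bound of [12, Theorem 1]. The iteration has the form used in [12, Corollary 4], but here it may follow every induced path from $i$.

**Theorem 1.** *For every fixed point of LBP, every site $i$ and every $k\ge0$,*

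$$\|p_i-b_i\|\le\varepsilon^{(k)}(o).$$

*Moreover, $\varepsilon^{(g-1)}(o)\le c_i\,c^{g-2}$.*

*Proof.* We attach to each open node $\tau=(v_0,\dots,v_n)$ a comparison at $(\bar\tau,a(\tau))$ with $S\subset\bigcup_{l<n}\bar\partial v_l$. At the root, $S$ is empty. Let $(X,Y)$ be the extension at $\tau$ from Proposition 1. If a child $\tau^j$ is open, then $j\notin S$, and we attach to it the comparison in (iii). Its set $S_j$ lies in $\bigcup_{l\le n}\bar\partial v_l$, as required.

Let $e(\tau)$ be the discrepancy at an open node, and put $e(\tau)=1$ at the other nodes. In the extension at an open node $\tau$,

$$\mathbb P(X_j\ne Y_j)\le e(\tau^j)\qquad\text{for all }j\in\partial\bar\tau.$$

This is trivial if $\tau^j$ is not open. For an open child it is (iii). For the parent or an open sibling it is (ii) or (iii), respectively, applied at the parent.

Hence (ii) gives $e(\tau)\le\min\{1,\sum_jC_{\bar\tau j}e(\tau^j)\}$ at open nodes. By induction, $e\le\varepsilon^{(k)}$ for all $k$, which proves the first claim.

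Every node of depth $n\le g-2$ is open. Otherwise $v_m\in\bar\partial v_l$ for some $l+2\le m\le n$. The factor graph would then contain two different non-backtracking walks from $v_l$ to $v_m$, one passing $m-l$ factors and the other at most one. Their union would contain a cycle with at most $g-1$ factors, hence at most $g-1$ sites, which is impossible.

It follows by induction that $\varepsilon^{(k)}(\tau)\le c^k$ whenever $\tau$ has depth at most $g-1-k$. Applying this with $k=g-2$ to the children of the root proves the second claim. □

**Theorem 2.** *Let $c<1$. The following bounds hold for every fixed point of LBP and every site $i$.*

*(a) If $8c^{g-4}\le(1-c)^5$, then for arbitrary finite state spaces,*

$$\|p_i-b_i\|\le\frac{24}{(1-c)^6}\,\theta^{g-2}.$$

*(b) If each site has at most $q$ states, then for every $g\ge3$,*

$$\|p_i-b_i\|\le\frac{c\sqrt{q-1}}{1-c}\,\theta^{g-2}.$$

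*Proof.* Propositions 2 and 5 give the bound $6c^2(1-c)^{-6}\theta^{g-4}$. Part (a) follows because $c\le2\theta$.

For (b), Proposition 3 and the Cauchy–Schwarz inequality bound (6) by

$$\theta^d\sum_s\sqrt{\mu_j(s)(1-\mu_j(s))}\le\sqrt{q-1}\,\theta^d.$$

Now apply Proposition 2. □

## 5 Exactly Solvable Examples

In this section, we test the bounds on networks where everything can be computed.

The example of [12] is an Ising model on the complete graph with four vertices. All off-diagonal entries of $C$ have a common value $C_0$, and we suppose that $C_0\le1/3$. The open nodes are the root and its three children. The limit of our iteration has a value $\varepsilon_0$ at the root and a value $\varepsilon_1$ at the children, with $\varepsilon_0=3C_0\varepsilon_1$ and $\varepsilon_1=C_0\varepsilon_0+2C_0$. So Theorem 1 gives $6C_0^2/(1-3C_0^2)$, in place of the bound $3C_0$ of [12, Theorem 1].

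For lower bounds we use pair potentials on a single loop, where LBP can be solved by transfer matrices, as in Weiss [15]. Let $\mathcal E(c,g)$ be the supremum of $\|p_i-b_i\|$ over all networks with row sums at most $c$ and girth at least $g$, all fixed points and all sites.

**Proposition 6.** *For $0<c<1$ and $g\ge3$, we have $\mathcal E(c,g)\ge\frac12c(1-c)\theta^g$.*

*Proof.* Choose $J$ with $\tanh J=\theta$, so that $\tanh2J=c$. On the cycle $\mathbb Z/g\mathbb Z$, let

$$p(x)\propto\exp\Big(2Jx_0+J\sum_lx_lx_{l+1}\Big),\qquad x_l=\pm1.$$

The local field takes the values $0,2J,4J$ at site $0$ and $-2J,0,2J$ elsewhere. Since $\tanh4J\le2\tanh2J$, all nonzero entries of $C$ equal $c/2$. The interaction is invariant under a global sign change, so the mean of $x_0$ is $\tanh2J=c$.

A function $e^{tx}$ is passed across an edge to a multiple of $e^{t'x}$, where $\tanh t'=\theta\tanh t$. The equation

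$$\tanh t=\theta^g\tanh(2J+t)$$

has a solution $t>0$. It defines a fixed point at which both messages into $0$ are proportional to $e^{tx_0}$. The belief has mean $\tanh(2J+2t)$, and $\tanh2t\ge\tanh t\ge c\theta^g$. Therefore

$$\|p_0-b_0\|=\frac{\tanh(2J+2t)-c}{2}=\frac{(1-c^2)\tanh2t}{2(1+c\tanh2t)}\ge\frac{c(1-c)}2\,\theta^g.\qquad\square$$

**Proposition 7.** *For each $g\ge3$, we have $\liminf_{c\to0}\mathcal E(c,g)/c^{g-1}\ge4^{-g}$.*

*Proof.* Put $n=\lceil2/c\rceil$ and $A=\{1,\dots,n\}$. On a cycle of length $g$, take the state space $\{1,\dots,2n\}$, constant one-site potentials, and the pair potential

$$\phi(x,y)=1+1\{x=y\in A\}.$$

Fix the value $y$ of one neighbor of a site, and put $W=\sum_s\phi(s,y)\ge2n$. Whatever the value of the other neighbor, the conditional law dominates $\phi(\cdot,y)/(W+2)$. Hence $C_{ij}\le2/(W+2)\le1/(n+1)$, and the row sums are at most $c$.

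The matrix $\phi$ has eigenvalue $1$ on the vectors of sum zero supported on $A$, and eigenvalue $0$ on the vectors of sum zero supported off $A$. On the vectors that are constant on $A$ and on its complement, it acts as $\begin{pmatrix}n+1&n\\n&n\end{pmatrix}$. The eigenvalues of this block are

$$\ell_\pm=n+\tfrac12\pm\sqrt{n^2+\tfrac14},$$

so $\ell_+\sim2n$ and $0<\ell_-<1/2$.

Let $\pi$ be the positive unit eigenvector of $\phi$. Taking all messages equal to $\pi$ gives a fixed point with $b_i(x)=\pi(x)^2$. The number $r=b_i(A)$ tends to $1/2$ as $n\to\infty$.

The marginal $p_i$ is the normalized diagonal of the matrix power $\phi^g$. Thus

$$p_i(A)=\frac{r\ell_+^g+(1-r)\ell_-^g+n-1}{\ell_+^g+\ell_-^g+n-1}.$$

As $c\to0$, it follows that

$$p_i(A)-b_i(A)=\frac{(1-r)(n-1)+(1-2r)\ell_-^g}{\ell_+^g+\ell_-^g+n-1}\sim\frac{n/2}{(2n)^g}\sim4^{-g}c^{g-1}.\qquad\square$$

This example also shows that the bound $c^g$ for binary pair potentials is false for general state spaces. The dynamic range of $\phi$ stays fixed as $c\to0$, so the bound of [8] does not tend to zero here, while Theorem 1 has the correct order.

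**Corollary 1.** *For each $c\in(0,1)$ there is a constant $K(c)$ such that*

$$\tfrac12c(1-c)\,\theta^g\le\mathcal E(c,g)\le K(c)\,\theta^g\qquad\text{for all }g\ge3.$$

*For each $g\ge3$,*

$$(4^{-g}-o(1))\,c^{g-1}\le\mathcal E(c,g)\le c^{g-1}\qquad\text{as }c\to0.$$

*Proof.* The lower bounds are Propositions 6 and 7. For fixed $c$, Theorem 2(a) applies to all but finitely many $g$, and for those we use $\mathcal E\le1$. The last upper bound is Theorem 1. □

## 6 Conclusion and Remarks

We determined the order of the worst-case error of LBP in terms of the Dobrushin constant and the girth. For weak dependence it is $c^{g-1}$, which is $c^2$ for pair potentials on unrestricted graphs. For large girth it is $\theta^g$. Thus, for a given $c<1$, larger degrees, more states and potentials of higher order can exceed the error of a single Ising loop only by a bounded factor.

We close with three remarks.

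First, $\log(1/\theta)\sim\sqrt{2(1-c)}$ as $c\to1$. For a bounded number of states, Theorem 2(b) therefore guarantees any fixed accuracy at girth of order $(1-c)^{-1/2}\log\frac1{1-c}$. The bounds $c^{g/2}$ and $c^g$ need girth of order $(1-c)^{-1}$.

Second, the extension to higher-order potentials suggested in [12] fails if two factors may share two sites. Take two spins with $\phi_1(x_1)=e^{hx_1}$ and $\phi_2\equiv1$, and two separate factors $e^{Jx_1x_2}$ and $e^{-Jx_1x_2}$, where $h,J\ne0$. Then $C=0$. However, both messages into site $1$ are proportional to $e^{tx_1}$, where $\tanh t=-\tanh^2J\,\tanh(h+t)$. This forces $t\ne0$, so $b_1\ne p_1$.

Third, our optimality statements concern the worst case, in each of the two limits separately. We have not determined the best dependence of $K(c)$ on $c$. On a particular network, bounds that use other information about the potentials, such as those of [8] and [10], can be smaller than ours.
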